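# Optimal Dependence on the Mask Degree in Shadow Estimation of Quantum Natural-Gradient Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum natural gradient (QNG) requires an estimate of the quantum Fisher information matrix (QFIM) at every iterate. Naved, Xie, Szpankowski and Grama estimate a truncated and masked QFIM surrogate from one set of local Pauli shadows. Their operator-norm guarantee uses a number of snapshots quadratic in the mask degree $d$. We prove that, for fixed truncation level $k$ and bounded generators, the same estimator reaches error $\varepsilon\le\Gamma$ with probability $1-\delta$ from

$$O\!\left(\frac{d\,\Gamma}{\varepsilon^2}\log\Big(2+\frac{p}{\Gamma\delta}\Big)\right)$$

snapshots. Here $p$ counts parameters, and $\Gamma$ is a local covariance norm that is always $O(d)$, can be certified from the data, and is at most 15 for one-layer multi-angle QAOA on any graph. We prove a matching lower bound, including the logarithm, for pure states and arbitrary collective measurements. Under local depolarizing noise, $\Gamma$ can be replaced by the norm of the truncated metric, and $O(p\log p)$ snapshots give a relative spectral approximation of the unmasked regularized metric. Without noise, that replacement is impossible. The main tool is a dimension-free inequality for the shadow second moment of a product of noncommuting low-weight operators.

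## 1 Introduction

A variational quantum algorithm adjusts the parameters $\theta\in\mathbb R^p$ of a circuit to lower the expectation of an observable. QNG [16] preconditions each gradient step with the QFIM, so its cost depends on how many shots are needed to learn a $p\times p$ matrix in operator norm.

Naved et al. [13] truncate the propagated generators to Pauli weight $k$, keep the entries whose generators overlap, and estimate those entries from $N$ classical shadows [8]. Their main finite-shot result [13, Theorem 5.1] bounds each entry and then sums along a row. With $d$ retained entries per row, this gives an error of order $d\sqrt{\log p/N}$ and a sufficient budget of order $d^2\log p/\varepsilon^2$.

Masked covariance estimation for classical data admits errors proportional to $\sqrt d$ [1, 12]. Those arguments use the fact that each sampled entry is a product of two sampled coordinates. The shadow estimate of $AB$ factors in this way when $A$ and $B$ have disjoint supports. The overlap mask, however, keeps exactly the pairs for which factorization can fail.

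We replace factorization with an inequality. Multiplying a low-weight observable by a low-weight operator $A$ increases its shadow second moment by at most $14^k\|A\|^2$ (Theorem 4.1). This holds for every state, regardless of the number of qubits or Pauli terms.

The inequality gives a matrix-order error bound with $\sqrt d$ scaling for the unchanged estimator (Theorem 5.1). For depolarized states, we also obtain a bound in terms of the metric itself (Theorem 5.3). Theorem 6.1 shows that, for each fixed $k\ge2$, the resulting sample complexity is optimal jointly in $d,\Gamma,p,\varepsilon$ and $\delta$.

Section 2 reviews earlier work, and Section 3 fixes notation. Section 4 states the moment inequalities. Sections 5 and 6 give the upper and lower bounds, and Section 7 discusses their limits. Complete proofs are in the appendices.

## 2 Related Work

The surrogate, the estimator and the benchmark bound are due to Naved et al. [13]. Their later work [14] estimates a different, block-local mixed-state metric with $O(n\varepsilon^{-2}\log(n/\delta))$ shots on $n$ qubits, assuming bounded windows and blocks.

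Levina and Vershynin [12] and Chen, Gittens and Tropp [1] analyze classical masked sample covariances. Our Lemma B.1 is a noncommutative counterpart of the matrix-variance bound in [1]. To pass from variance to tails, we use Tropp's trace inequality [17] and the intrinsic-dimension argument of Hsu, Kakade and Zhang [6].

Matrix concentration has been applied to randomized measurements before. Hayashi [4] estimates the classical covariance of shadow outputs, which differs from the physical covariance studied here. The preprint [15] applies matrix Bernstein to learn dominant fluctuations, with a sample count nearly linear in the number of observables when the leading eigenvalue is large. Chen [2] applies it to shadow-estimated curvature matrices. Our contribution is to control the matrix variance for overlapping, noncommuting generators of arbitrary support, and to determine the resulting minimax rate.

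Dimension-free shadow-norm bounds are known for observables on few qubits [8] and for local sums in which each qubit meets boundedly many terms [7]. Theorem 4.1 needs neither restriction and is relative to the actual state. Our elementary range bound uses the product-state reduction of low-degree quantum learning [11]. The weighted conjugation in Appendix A follows the idea of Combes and Thomas [3]. Ion and Gessner [9] study the excess of shadow variance over quantum variance in metrology. The purification in Appendix C uses random phase states, as in Ji, Liu and Song [10].

## 3 Background and Setup

### 3.1 Truncated generators and the masked surrogate

Fix an iterate with $n$-qubit output state $\rho$, and write $\langle O\rangle=\operatorname{tr}(\rho O)$. Let $\sigma_0=I,\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices. The *degree* of an operator is the largest weight in its Pauli expansion. Matrix norms are operator norms, $\circ$ is the entrywise product, and $\pm E\preceq C$ means $-C\preceq E\preceq C$.

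A trainable gate $e^{i\theta_jG_j}$ with Pauli generator $G_j$ has propagated generator $\widetilde G_j=U_{>j}G_jU_{>j}^\dagger$, where $U_{>j}$ is the remaining circuit. For pure $\rho$, the QFIM $F$ is four times the symmetrized covariance matrix of the $\widetilde G_j$.

Let $A_j$ consist of the terms of $\widetilde G_j$ of weight at most $k$, where $k\ge1$. We discard indices with $A_j=0$ and let $p$ count the rest. Set

$$a=\max_j\|A_j\|\le 1+\max_j\|\widetilde G_j-A_j\|,\qquad m_j=\langle A_j\rangle,$$

$$F^{(k)}_{jl}=4\big(\langle\tfrac12\{A_j,A_l\}\rangle-m_jm_l\big),\qquad F^{(\Omega)}=\Omega\circ F^{(k)}.$$

The mask $\Omega$ is a symmetric 0–1 matrix with unit diagonal and maximum row sum $d$. In [13], $\Omega_{jl}=1$ when the supports of $A_j$ and $A_l$ meet. Our upper bounds allow any such mask, any Hermitian $A_j$ of degree at most $k$, and mixed states.

### 3.2 Shadow estimator and the existing bound

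A snapshot measures each qubit $i$ in an independent uniform basis $c_i\in\{1,2,3\}$, with outcome $o_i\in\{\pm1\}$. The feature

$$X(O)=\operatorname{tr}\Big(O\bigotimes_{i=1}^n\frac{I+3o_i\sigma_{c_i}}2\Big)$$

is linear in $O$ and has mean $\langle O\rangle$ [8]. Given $N\ge2$ independent snapshots, put $x_{s,j}=X_s(A_j)$. The estimator of [13] is

$$\widehat F^{(\Omega)}_{jl}=4\Omega_{jl}\Big[\frac1N\sum_sX_s(\tfrac12\{A_j,A_l\})-\frac1{N(N-1)}\sum_{s\ne r}x_{s,j}x_{r,l}\Big].\tag{1}$$

Let $\Sigma$ be the covariance matrix of the vector $x_1$. Let $B_\star$ be the largest possible value of $X(A_j)^2$ and $|X(\frac12\{A_j,A_l\})|$ over retained pairs, and define

$$V_\star=\max_{\Omega_{jl}=1}\max\Big\{\operatorname{var}X(\tfrac12\{A_j,A_l\}),\ 2\big(m_l^2\Sigma_{jj}+m_j^2\Sigma_{ll}+\operatorname{var}(x_{1,j}x_{2,l})\big)\Big\}.$$

Theorem 5.1 of [13] states that, with probability at least $1-\delta$,

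$$\|\widehat F^{(\Omega)}-F^{(\Omega)}\|=O\Big(d\sqrt{\frac{V_\star\log(4|\Omega|/\delta)}N}+\frac{dB_\star\log(4|\Omega|/\delta)}N\Big),\tag{2}$$

where $|\Omega|$ counts retained entries.

### 3.3 Local covariance

Let $D_l$ be the diagonal projector whose diagonal is row $l$ of $\Omega$. For $C\succeq0$, define

$$\mathcal L(C)=\frac1d\sum_{l=1}^pD_lCD_l,\qquad \Lambda=\mathcal L(\Sigma),\qquad \Gamma=\|\Lambda\|.$$

Since $\sum_lD_l\preceq dI$,

$$\|\mathcal L(C)\|\le\max_l\|D_lCD_l\|\le\min\{\|C\|,\ d\max_jC_{jj}\},\qquad \operatorname{tr}\mathcal L(C)\le\operatorname{tr}C.\tag{3}$$

Thus $\Gamma$ measures how strongly the features in one neighborhood fluctuate together. For the all-ones mask, $d=p$ and $\mathcal L(C)=C$.

## 4 Shadow Moments of Operator Products

### 4.1 Product inequality

**Theorem 4.1** (Shadow product inequality). *Let $A$ have degree at most $k$, and let $B$ be Hermitian of degree at most $k'$. For every state,*

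$$\mathbb E|X(AB)|^2\le7^k\,2^{k'}\,\|A\|^2\,\mathbb E X(B)^2.$$

*Proof.* We enlarge the shadow second moment to a positive definite tensor-product form. Multiplication by $A$ increases that form by at most $7^k\|A\|^2$. On $B$, the enlargement costs at most $2^{k'}$. Appendices A.1–A.3 prove these steps. □

Taking $B=I$ gives $\Sigma_{jj}\le7^ka^2$. By (3),

$$\Gamma\le7^ka^2d,\qquad\operatorname{tr}\Lambda\le7^ka^2p.\tag{4}$$

### 4.2 Feature range and depolarized states

**Lemma 4.2** (Feature range). *If $O$ is Hermitian of degree at most $r$, then $|X(O)|\le(3+2\sqrt2)^r\|O\|$. Hence $B_\star\le34^ka^2$.*

*Proof.* The real polynomial $f(t)=\operatorname{tr}\big(O\bigotimes_i(I+to_i\sigma_{c_i})/2\big)$ has degree at most $r$. For $|t|\le1$ the tensor product is a state, so $|f(t)|\le\|O\|$. Chebyshev's bound on polynomial growth outside $[-1,1]$ gives $|f(3)|\le(3+\sqrt8)^r\|O\|$. Finally, $(3+\sqrt8)^2<34$. □

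For $0<\eta\le1$, call $\rho$ *$\eta$-depolarized* if it arises from some state by independently replacing each qubit with $I/2$ with probability $\eta$.

**Lemma 4.3** (Shadow and quantum moments). *If $\rho$ is $\eta$-depolarized, every operator $O$ of degree at most $r$ satisfies*

$$\mathbb E|X(O)|^2\le(3/\eta)^r\langle O^\dagger O\rangle.$$

Appendix A.4 contains the proof.

## 5 Finite-Shot Guarantees

### 5.1 Concentration

**Theorem 5.1** (Matrix-order concentration). *Fix $\gamma>0$ and $\delta\in(0,1)$, and put*

$$\ell=\log\Big[\frac4\delta\Big(\frac pd+\frac{\operatorname{tr}\Lambda}\gamma\Big)\Big].$$

*With probability at least $1-\delta$,*

$$\pm\big(\widehat F^{(\Omega)}-F^{(\Omega)}\big)\preceq8a\sqrt{\frac{14^kd\,\ell}{\gamma N}}\,(\Lambda+\gamma I)+\frac{112\,B_\star d\,\ell}N\,I.\tag{5}$$

*If $\gamma\ge\Gamma$, this implies*

$$\|\widehat F^{(\Omega)}-F^{(\Omega)}\|\le16a\sqrt{\frac{14^kd\,\gamma\,\ell}N}+\frac{112\,B_\star d\,\ell}N.\tag{6}$$

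*Proof.* After centering, (1) is an average of independent matrices minus a remainder of order $dB_\star\ell/N$. Theorem 4.1 bounds the matrix variance by $2\cdot14^ka^2d\,\Lambda$, and a trace-exponential argument gives (5). Appendix B supplies each step. □

**Corollary 5.2** (Per-iteration sample complexity). *Let $\gamma\ge\Gamma$. The operator-norm error is at most $\varepsilon$ with probability at least $1-\delta$ whenever*

$$N\ge d\,\ell\,\max\Big\{\frac{1024\cdot14^ka^2\gamma}{\varepsilon^2},\ \frac{224B_\star}\varepsilon\Big\}.$$

*For fixed $k$ and $a$, and $\varepsilon\le\gamma\le7^ka^2d$, it therefore suffices to take*

$$N=O\Big(\frac{d\,\gamma}{\varepsilon^2}\log\Big(2+\frac p{\gamma\delta}\Big)\Big).\tag{7}$$

*Proof.* Make each term of (6) at most $\varepsilon/2$. For (7), use Lemma 4.2 and note that (4) gives $\ell\le\log(8\cdot7^ka^2p/(\gamma\delta))$. □

By (4), the choice $\gamma=\Gamma$ replaces $d^2$ with $d\Gamma=O(d^2)$. When $\Gamma=O(1)$, the saving is a full factor of $d$. The same proof also recovers (2) up to absolute constants (Remark B.3), so the better of the two bounds is available for every $k$.

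The matrix bound remains informative when $\Gamma$ is large. At most $7^ka^2p/\gamma$ eigenvalues of $\Lambda$ exceed $\gamma$. The error compressed to the remaining eigenspaces satisfies (6) for every state.

### 5.2 Noise and preconditioning

**Theorem 5.3** (Depolarized states). *If $\rho$ is $\eta$-depolarized, Theorem 5.1 also holds with $\Lambda$ replaced by $\mathcal L(F^{(k)})$, $\Gamma$ by $\|\mathcal L(F^{(k)})\|\le\|F^{(k)}\|$, and $14^k$ by $(9/\eta^2)^k$.*

*In particular, let $\widehat F^{(k)}$ be the estimator with the all-ones mask. For $\lambda>0$ and $\varepsilon\in(0,1)$, the inequalities*

$$(1-\varepsilon)(F^{(k)}+\lambda I)\preceq\widehat F^{(k)}+\lambda I\preceq(1+\varepsilon)(F^{(k)}+\lambda I)$$

*hold with probability at least $1-\delta$ whenever*

$$N\ge\frac p\lambda\max\Big\{\frac{256(9/\eta^2)^ka^2}{\varepsilon^2},\frac{224B_\star}\varepsilon\Big\}\log\Big[\frac4\delta\Big(1+\frac{\operatorname{tr}F^{(k)}}\lambda\Big)\Big].$$

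The proof is in Appendix B.4. For fixed $k,a,\eta,\lambda,\varepsilon$ and $\delta$, the preconditioner therefore costs $O(p\log p)$ snapshots and has no masking bias. For mixed states, $F^{(k)}$ is the covariance surrogate rather than the mixed-state QFIM.

### 5.3 Certifying and evaluating $\Gamma$

**Proposition 5.4** (Data-driven certificate). *Let $N'=\lfloor N/2\rfloor$, $w_r=(x_{2r-1}-x_{2r})/\sqrt2$, and $\widehat\Gamma=\|\mathcal L(\frac1{N'}\sum_{r\le N'}w_rw_r^\top)\|$. With probability at least $1-\delta$,*

$$\Gamma\le2\widehat\Gamma+4dB_\star\log(1/\delta)/N'.$$

**Proposition 5.5** (One-layer multi-angle QAOA). *On a $\Delta$-regular graph, start from $|+\rangle^{\otimes n}$, apply a $\sigma_3\otimes\sigma_3$ rotation on each edge, and then a $\sigma_1$ rotation on each vertex, as in [5]. With $k=2$ and the overlap mask, $a=1$, $d=2\Delta+1$ and $\Gamma\le15$ at every parameter value.*

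Both statements are proved in Appendix B.5. For this circuit and $\varepsilon\le1$, Corollary 5.2 requires $O(\Delta\varepsilon^{-2}\log(p/\delta))$ snapshots. The budget obtained from (2) is quadratic in $\Delta$.

## 6 Lower Bounds

In this section, the estimator knows the circuit and learns about the input state only by measurement.

**Theorem 6.1** (Matching lower bound). *Let $k\ge2$ and $g\ge1$ be integers, let $r$ be a power of two, and set $d=2gr$. Let $p$ be a multiple of $d$, $0<\varepsilon\le g$, and $0<\delta\le1/8$. Put*

$$N_0=\frac{d\,g}{8\varepsilon^2}\log\frac p{4g\delta}.$$

*There is a circuit with $p$ distinct weight-$k$ Pauli generators, $a=1$ and overlap degree $d$, together with a family of pure inputs satisfying*

$$F=F^{(k)}=F^{(\Omega)},\qquad\|F\|\le8g,\qquad\Gamma\le2\cdot3^kg,$$

*on which estimation to operator-norm error $\varepsilon$ with probability $1-\delta$ requires:*

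1. *at least $N_0$ copies, even with collective measurements;*
2. *at least $9^{k-2}N_0$ local Pauli snapshots, with any post-processing.*

*For $0<\eta<1$ and $\varepsilon\le(1-\eta)^{2k-2}g$, both bounds hold with an additional factor $(1-\eta)^4$ for estimating $F^{(k)}=F^{(\Omega)}$ on a family of $\eta$-depolarized states with $\|F^{(k)}\|\le8g$.*

*Proof.* We hide one weak correlation among $p/(2g)$ orthogonal patterns. A snapshot reveals nothing about it unless $2k-4$ specified qubits are all measured in the computational basis. See Appendix C.2. □

Taking $\gamma=2\cdot3^kg$ shows that (7) is optimal up to a factor depending only on $k$. The case $g=d/2$ shows that no bound can improve on $d^2$ without a parameter such as $\Gamma$. For noiseless states, the norm of the QFIM cannot serve as that parameter.

**Proposition 6.2** (A small QFIM does not suffice). *Let $k=1$, $p=d$, $0<\varepsilon\le1$ and $0<\delta\le1/8$. There is a circuit with $a=1$ and a family of pure inputs with $F=F^{(\Omega)}$ and $\|F\|\le8$ on which error $\varepsilon$ with probability $1-\delta$ requires at least $\frac{3d^2}{8\varepsilon^2}\log\frac1{2\delta}$ local Pauli snapshots.*

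The proof is in Appendix C.3.

## 7 Discussion

At every fixed truncation level $k\ge2$, the single-dataset estimator of [13] attains the minimax rate for bounded generators and a given bound on $\Gamma$. Neither different post-processing nor collective measurement improves that rate by more than a constant. Given uniform bounds on $a$, $d$ and $\Gamma$, Corollary 5.2 at confidence $1-\delta/T$ supplies the accuracy event over $T$ iterations used in the convergence analysis of [13].

We have not determined the optimal exponential base in $k$. For Pauli snapshots, the coefficient of $d\Gamma/\varepsilon^2$ lies between orders $3^k$ and $14^k$, apart from the logarithm. For depolarized states, the coefficient of $d\|F^{(k)}\|/\varepsilon^2$ lies between orders $9^k$ and $(9/\eta^2)^k$. At small $d$, bound (2) can therefore be numerically better than (6). Our results concern statistical error and leave the truncation bias unchanged.

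## References

[1] R. Y. Chen, A. Gittens, and J. A. Tropp. The masked sample covariance estimator: an analysis using matrix concentration inequalities. *Information and Inference*, 1(1):2–20, 2012.

[2] Z. Chen. Statistical symmetry release for equivariant quantum learning. arXiv:2609.11470, 2026.

[3] J. M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Communications in Mathematical Physics*, 34:251–270, 1973.

[4] M. Hayashi. Finite-sample selected covariance spectra in classical shadows. arXiv:2606.00527, 2026.

[5] R. Herrman, P. C. Lotshaw, J. Ostrowski, T. S. Humble, and G. Siopsis. Multi-angle quantum approximate optimization algorithm. *Scientific Reports*, 12:6781, 2022.

[6] D. Hsu, S. M. Kakade, and T. Zhang. Dimension-free tail inequalities for sums of random matrices. arXiv:1104.1672, 2011.

[7] H.-Y. Huang, S. Chen, and J. Preskill. Learning to predict arbitrary quantum processes. arXiv:2210.14894, 2022.

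[8] H.-Y. Huang, R. Kueng, and J. Preskill. Predicting many properties of a quantum system from very few measurements. *Nature Physics*, 16:1050–1057, 2020.

[9] L. Ion and M. Gessner. Quantum-enhanced metrology with classical shadows. arXiv:2610.35632, 2026.

[10] Z. Ji, Y.-K. Liu, and F. Song. Pseudorandom quantum states. In *CRYPTO*, 2018.

[11] O. Klein, J. Slote, A. Volberg, and H. Zhang. Quantum and classical low-degree learning via a dimension-free Remez inequality. arXiv:2301.01438, 2023.

[12] E. Levina and R. Vershynin. Partial estimation of covariance matrices. *Probability Theory and Related Fields*, 153:405–419, 2012.

[13] M. M. A. Naved, W. Xie, W. Szpankowski, and A. Grama. A locality-aware surrogate for natural-gradient descent in quantum optimization. In *NeurIPS*, 2026.

[14] M. M. A. Naved, W. Xie, W. Szpankowski, and A. Grama. Localizing SLD geometry for measurement-efficient quantum natural gradient under circuit noise. arXiv:2612.31576, 2026.

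[15] Provably efficient learning of dominant fluctuations in quantum many-body states. arXiv:2612.11881, 2026.

[16] J. Stokes, J. Izaac, N. Killoran, and G. Carleo. Quantum natural gradient. *Quantum*, 4:269, 2020.

[17] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12:389–434, 2012.

## A Shadow Moment Proofs

### A.1 Second moments as tensor-product forms

Write $B=\sum_\alpha b_\alpha\sigma_{\alpha_1}\otimes\cdots\otimes\sigma_{\alpha_n}$, with $b\in(\mathbb C^4)^{\otimes n}$. Regard an operator on $\mathbb C^4\otimes\mathbb C^2$ as a $4\times4$ array of $2\times2$ blocks. For such operators $\mathsf M_i$, define

$$\Big[\bigotimes_i\mathsf M_i\Big]_B=\sum_{\alpha,\beta}\overline{b_\alpha}\,b_\beta\operatorname{tr}\Big(\rho\bigotimes_i(\mathsf M_i)_{\alpha_i\beta_i}\Big).$$

This is the trace of $\bigotimes_i\mathsf M_i$ against $bb^\dagger\otimes\rho$, so it respects the semidefinite order.

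Let $\mu=(\sigma_0\ \sigma_1\ \sigma_2\ \sigma_3)$ be a block row. Let $\mathsf J$ project onto block indices $1,2,3$, and set

$$\mathsf T=\mu^\dagger\mu,\qquad\mathsf P=\mathsf{JTJ},\qquad\mathsf Q=3\mathsf J-\mathsf P.$$

Since $\mu\mu^\dagger=4I$ and $\mu\mathsf J\mu^\dagger=3I$, we have $\mathsf T^2=4\mathsf T$ and $\mathsf P^2=3\mathsf P$. Thus $\mathsf T,\mathsf P,\mathsf Q\succeq0$. Also, $[\mathsf T^{\otimes n}]_B=\langle B^\dagger B\rangle$.

A single-qubit outcome $(c,o)$ has effect $E_{c,o}=(I+o\sigma_c)/6$ and feature vector $f_{c,o}=e_0+3oe_c\in\mathbb R^4$. Hence

$$\mathbb E|X(B)|^2=[\mathsf G^{\otimes n}]_B,\qquad\mathsf G=\sum_{c,o}f_{c,o}f_{c,o}^\top\otimes E_{c,o}.\tag{8}$$

For $c,c'\ge1$, direct summation gives

$$\mathsf G_{00}=I,\qquad\mathsf G_{0c}=\mathsf G_{c0}=\sigma_c,\qquad\mathsf G_{cc'}=3\delta_{cc'}I.\tag{9}$$

Therefore $\mathsf G=\mathsf T+\mathsf Q$. Our enlarged form is

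$$\mathsf K=\mathsf G+\mathsf P=\mathsf T+3\mathsf J.$$

We will repeatedly use the following *degree rule*. A form $[\bigotimes_i\mathsf M_i]_B$ vanishes if more than $\deg B$ of its factors are supported on the range of $\mathsf J$.

### A.2 Multiplication in the enlarged form

**Lemma A.1** (Bounded multiplication). *If $\deg A\le k$, then every $B$ satisfies*

$$[\mathsf K^{\otimes n}]_{AB}\le7^k\|A\|^2[\mathsf K^{\otimes n}]_B.$$

*Proof.* By linearity, assume $\rho=\psi\psi^\dagger$. Let $L_A$ act on coefficient vectors as $B\mapsto AB$ and trivially on the physical qubits. The coefficient norm is the normalized Hilbert–Schmidt norm, so $\|L_A\|=\|A\|$. Moreover, $L_A$ is a sum of terms that each act on at most $k$ of the factors $\mathbb C^4\otimes\mathbb C^2$.

For a single-qubit Pauli $\sigma$, the map $L_\sigma$ is Hermitian and $\mu L_\sigma=\sigma\mu$. Thus $\mathsf TL_\sigma=\mu^\dagger\sigma\mu$ is Hermitian, so $\mathsf T$ commutes with $L_\sigma$. With $\mathsf W=\mathsf T+3I$, it follows that $L_A$ commutes with $(\mathsf W^{1/2})^{\otimes n}$.

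Put $\mathsf E=I-\mathsf J$. From $\mathsf T^2=4\mathsf T$ and $\mathsf{ETE}=\mathsf E$, we obtain

$$\mathsf W^{-1}=\tfrac13(I-\mathsf T/7),\qquad\mathsf E\mathsf W^{-1}\mathsf E=\tfrac27\mathsf E.$$

Consequently, $\Pi=\frac72\mathsf W^{-1/2}\mathsf E\mathsf W^{-1/2}$ is an orthogonal projector, and

$$\mathsf K=\mathsf W-3\mathsf E=\mathsf W^{1/2}\big(I-\tfrac67\Pi\big)\mathsf W^{1/2}.\tag{10}$$

For complex $z\ne0$, let $R_z=(I-\Pi+z\Pi)^{\otimes n}$. In $R_zL_AR_z^{-1}$, the conjugation cancels outside the support of each term. Hence $z^kR_zL_AR_z^{-1}$ is a matrix polynomial in $z$. Its norm equals $\|A\|$ on $|z|=1$, where $R_z$ is unitary. The maximum principle at $z=7^{-1/2}$ gives

$$\|R_zL_AR_z^{-1}\|\le7^{k/2}\|A\|.$$

For this $z$, put $\zeta=R_z(\mathsf W^{1/2})^{\otimes n}(b\otimes\psi)$. By (10) and the commutation above,

$$[\mathsf K^{\otimes n}]_B=\|\zeta\|^2,\qquad[\mathsf K^{\otimes n}]_{AB}=\|R_zL_AR_z^{-1}\zeta\|^2.$$

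The claim follows. □

### A.3 Proof of Theorem 4.1

**Lemma A.2** (Cost of enlargement). *If $B$ is Hermitian and $\deg B\le r$, then $[\mathsf K^{\otimes n}]_B\le2^r[\mathsf G^{\otimes n}]_B$.*

*Proof.* For $S\subseteq[n]$, write $\mathsf M^S$ for one factor $\mathsf M$ at each site of $S$. Put

$$\nu_S=[\mathsf J^S\otimes\mathsf G^{S^c}]_B,\qquad\nu^{(s)}=\sum_{|S|=s}\nu_S.$$

*Step 1: a recursion.* Fix $S$ with $|S|\le r$ and expand $\mathsf G=\mathsf T+\mathsf Q$ on $S^c$. This gives $\nu_S=\sum_{U\subseteq S^c}w_U$, where

$$w_U=[\mathsf J^S\otimes\mathsf Q^U\otimes\mathsf T^{(S\cup U)^c}]_B\ge0.$$

By the degree rule, $w_U=0$ when $|U|>r-|S|$.

For $i\notin S$, the sum $\sum_{U\ni i}w_U$ is the form with $\mathsf J$ on $S$, $\mathsf Q$ at $i$, and $\mathsf G$ elsewhere. Distinct nonidentity Paulis anticommute, so $\mathsf Q-2\mathsf J$ is antisymmetric in its block indices. Both $\mathsf J$ and $\mathsf G$ are symmetric in theirs. Since $b$ is real, exchanging $\alpha$ and $\beta$ shows that the antisymmetric part contributes zero. Therefore $\sum_{U\ni i}w_U=2\nu_{S\cup\{i\}}$, and

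$$2\sum_{i\notin S}\nu_{S\cup\{i\}}=\sum_U|U|w_U\le(r-|S|)\nu_S.$$

Summing over $|S|=s$ gives $2(s+1)\nu^{(s+1)}\le(r-s)\nu^{(s)}$. Hence

$$\nu^{(s)}\le2^{-s}\binom rs\nu_\emptyset.\tag{11}$$

*Step 2: comparison of $\mathsf P$ with $\mathsf J$.* Expand $\mathsf G^{S^c}$ over outcomes $\omega$ as in (8). Let $\rho_\omega\succeq0$ be the unnormalized conditional state on $S$. For $\alpha\in\{1,2,3\}^S$, define

$$c_\alpha(\omega)=\sum_\beta b_{\alpha\beta}f_\omega(\beta),\qquad C_\omega=\sum_\alpha c_\alpha(\omega)\sigma_\alpha,$$

where $\beta$ runs over Pauli indices on $S^c$ and $f_\omega$ is the product feature vector. Then

$$[\mathsf P^S\otimes\mathsf G^{S^c}]_B=\sum_\omega\operatorname{tr}(\rho_\omega C_\omega^\dagger C_\omega)\le2^{|S|}\sum_\omega\operatorname{tr}(\rho_\omega)\sum_\alpha|c_\alpha(\omega)|^2=2^{|S|}\nu_S.$$

The inequality uses $\|C_\omega\|^2\le\operatorname{tr}(C_\omega^\dagger C_\omega)$.

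Expanding $\mathsf K=\mathsf G+\mathsf P$ and applying (11) now gives

$$[\mathsf K^{\otimes n}]_B\le\sum_{s\le r}2^s\nu^{(s)}\le2^r\nu_\emptyset.\qquad\square$$

Since $0\preceq\mathsf G\preceq\mathsf K$, the two lemmas yield

$$\mathbb E|X(AB)|^2\le[\mathsf K^{\otimes n}]_{AB}\le7^k\|A\|^2[\mathsf K^{\otimes n}]_B\le7^k2^{k'}\|A\|^2\,\mathbb EX(B)^2.$$

This proves Theorem 4.1. □

### A.4 Proof of Lemma 4.3

Put $t=1-\eta$ and evaluate all forms in the state before depolarization. This multiplies every traceless block of $\mathsf G$ and $\mathsf T$ by $t$. Call the resulting matrices $\mathsf G_t$ and $\mathsf T_t$.

Let $\mu_t=(I\ \ t\sigma_1\ \ t\sigma_2\ \ t\sigma_3)$ and $\mathsf M=\mu_t^\dagger\mu_t\succeq0$. Comparing blocks gives

$$0\preceq\mathsf G_t=\mathsf M+3\mathsf J-t^2\mathsf P\preceq\mathsf M+3\mathsf J,$$

$$\mathsf T_t=\mathsf M+\eta\mathsf J+(t-t^2)\mathsf P\succeq\mathsf M+\eta\mathsf J.$$

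The terms $[\mathsf J^S\otimes\mathsf M^{S^c}]_O$ are nonnegative and vanish for $|S|>r$. Therefore

$$\mathbb E|X(O)|^2\le[(\mathsf M+3\mathsf J)^{\otimes n}]_O\le(3/\eta)^r[(\mathsf M+\eta\mathsf J)^{\otimes n}]_O\le(3/\eta)^r\langle O^\dagger O\rangle.\qquad\square$$

## B Finite-Shot Analysis

### B.1 Centering

Put $\bar A_j=A_j-m_jI$ and $y_s=x_s-m$. Define

$$(H_s)_{jl}=\Omega_{jl}X_s(\tfrac12\{\bar A_j,\bar A_l\}),\qquad Z_s=H_s-\mathbb EH_s,\qquad U=\frac1{N(N-1)}\sum_{s\ne r}y_sy_r^\top.$$

Replacing every $A_j$ by $\bar A_j$ changes both averages in (1) by the same amount. Since $\mathbb EH_s=F^{(\Omega)}/4$,

$$\widehat F^{(\Omega)}-F^{(\Omega)}=\frac4N\sum_sZ_s-4\,\Omega\circ U.\tag{12}$$

On the mask, a single snapshot satisfies

$$Z_{jl}=X(\tfrac12\{A_j,A_l\})-\langle\tfrac12\{A_j,A_l\}\rangle-m_jy_l-m_ly_j.\tag{13}$$

We have $|m_j|\le\sqrt{B_\star}$ and $|y_j|\le2\sqrt{B_\star}$. Thus $|Z_{jl}|\le6B_\star$ and $\|Z\|\le6dB_\star$.

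### B.2 Matrix variance

**Lemma B.1** (Matrix variance). *For every state,*

$$\mathbb EZ^2\preceq2\cdot14^ka^2d\,\Lambda.$$

*For an $\eta$-depolarized state, also $\mathbb EZ^2\preceq(9/\eta^2)^ka^2d\,\mathcal L(F^{(k)})$.*

*Proof.* Fix $v\in\mathbb R^p$ and set $B_l=\sum_j\Omega_{lj}v_j\bar A_j$. This operator is Hermitian of degree at most $k$, and

$$(Hv)_l=\operatorname{Re}X(\bar A_lB_l),\qquad\mathbb EX(B_l)^2=v^\top D_l\Sigma D_lv,\qquad\langle B_l^2\rangle=\tfrac14v^\top D_lF^{(k)}D_lv.$$

Since $\mathbb EZ^2\preceq\mathbb EH^2$,

$$v^\top\mathbb EZ^2v\le\sum_l\mathbb E|X(\bar A_lB_l)|^2.$$

Theorem 4.1, the bound $|m_l|\le a$, and the triangle inequality in $L^2$ give

$$\mathbb E|X(\bar A_lB_l)|^2\le(14^{k/2}+1)^2a^2\,\mathbb EX(B_l)^2\le2\cdot14^ka^2\,v^\top D_l\Sigma D_lv.$$

For a depolarized state, Lemma 4.3 and $\|\bar A_l\|\le2a$ give

$$\mathbb E|X(\bar A_lB_l)|^2\le(3/\eta)^{2k}\langle B_l\bar A_l^2B_l\rangle\le(9/\eta^2)^ka^2\,v^\top D_lF^{(k)}D_lv.$$

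Summing over $l$ proves both claims. □

### B.3 From variance to concentration

**Lemma B.2** (Tail bound). *Suppose $\mathbb EZ^2\preceq\kappa C$, where $\kappa>0$ and $C\succeq0$. For $\gamma>0$, put $\ell=\log[\frac4\delta(\frac pd+\frac{\operatorname{tr}C}\gamma)]$. With probability at least $1-\delta$,*

$$\pm(\widehat F^{(\Omega)}-F^{(\Omega)})\preceq4\sqrt{\frac{2\kappa\ell}{\gamma N}}\,(C+\gamma I)+\frac{112B_\star d\ell}NI.$$

*Proof.* **Linear term.** We follow [6]. Set

$$u=\min\Big\{\sqrt{\frac{2\ell}{\kappa\gamma N}},\frac1{6dB_\star}\Big\},\qquad Y=u\sum_sZ_s-Nu^2\kappa C.$$

Because $e^x\le1+x+x^2$ on $[-1,1]$, we have $\mathbb Ee^{uZ}\preceq I+u^2\kappa C$. Operator monotonicity of the logarithm then gives $\log\mathbb Ee^{uZ}\preceq u^2\kappa C$.

For independent Hermitian matrices $W_s$, Lemma 3.4 of [17] states that

$$\mathbb E\operatorname{tr}\exp\Big(\sum_sW_s\Big)\le\operatorname{tr}\exp\Big(\sum_s\log\mathbb Ee^{W_s}\Big).$$

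Applying this to $Y$, with one deterministic summand, gives $\mathbb E\operatorname{tr}e^Y\le p$. The nonnegative function $\phi(x)=e^x-1-x$ therefore satisfies

$$\mathbb E\operatorname{tr}\phi(Y)\le Nu^2\kappa\operatorname{tr}C\le2\ell\operatorname{tr}C/\gamma.$$

The ratio $\phi(2\ell)/(2\ell e^\ell)=\sinh(\ell)/\ell-e^{-\ell}$ is increasing and exceeds 1 at $\ell=\log4$. Since $\ell\ge\log4$, Markov's inequality gives

$$\Pr(\lambda_{\max}(Y)>2\ell)\le e^{-\ell}\operatorname{tr}C/\gamma\le\delta/4.$$

Repeat the argument for $-Z_s$. With probability at least $1-\delta/2$,

$$\pm\frac1N\sum_sZ_s\preceq u\kappa C+\frac{2\ell}{uN}I\preceq\sqrt{\frac{2\kappa\ell}{\gamma N}}(C+\gamma I)+\frac{12dB_\star\ell}NI.\tag{14}$$

**Quadratic term.** For any real vector $w$, the inequality $2|w_jw_lv_jv_l|\le w_l^2v_j^2+w_j^2v_l^2$ implies

$$\|\Omega\circ ww^\top\|\le\max_j\sum_l\Omega_{jl}w_l^2.\tag{15}$$

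Let $\bar y=N^{-1}\sum_sy_s$. Hoeffding's lemma gives $\mathbb Ee^{t\bar y_l}\le e^{t^2B_\star/(2N)}$. Averaging over a centered Gaussian $t$ of variance $N/(2B_\star)$ yields $\mathbb Ee^{N\bar y_l^2/(4B_\star)}\le\sqrt2$. Thus, with probability at least $1-\delta/2$,

$$\frac1d\sum_{l=1}^pe^{N\bar y_l^2/(4B_\star)}\le\frac{2\sqrt2\,p}{d\delta}\le e^\ell.$$

On this event, Jensen's inequality gives $\sum_{l\in S}\bar y_l^2\le4dB_\star\ell/N$ for every set $S$ of size $d$. The same bound follows for smaller sets. Since

$$U=\frac N{N-1}\bar y\bar y^\top-\frac1{N(N-1)}\sum_sy_sy_s^\top,$$

inequality (15) gives

$$\|\Omega\circ U\|\le\frac{8dB_\star\ell}N+\frac{8dB_\star}N\le\frac{16dB_\star\ell}N.$$

Substituting this and (14) into (12) proves the lemma. □

### B.4 Proofs of Theorems 5.1 and 5.3

For Theorem 5.1, apply Lemmas B.1 and B.2 with $C=\Lambda$ and $\kappa=2\cdot14^ka^2d$. When $\gamma\ge\Gamma$, we have $\Lambda+\gamma I\preceq2\gamma I$, which gives (6).

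For Theorem 5.3, take $C=\mathcal L(F^{(k)})$ and $\kappa=2(9/\eta^2)^ka^2d$. For its second assertion, use the all-ones mask and $\gamma=\lambda$. The stated sample size bounds the two error terms by $\frac\varepsilon2(F^{(k)}+\lambda I)$ and $\frac\varepsilon2\lambda I$. Since $F^{(k)}\succeq0$, the assertion follows. □

*Remark B.3 (Recovering the earlier bound).* Equation (13) and the definition of $V_\star$ give $\mathbb EZ_{jl}^2\le4V_\star$. Cauchy–Schwarz along each row then gives $\mathbb EZ^2\preceq4d^2V_\star I$. Lemma B.2 with $C=I$ and $\gamma=1$ yields (2), because $\ell\le\log(8p/\delta)$ and $p\le|\Omega|$.

### B.5 Proofs of Propositions 5.4 and 5.5

**Certificate.** Let $v$ be a unit top eigenvector of $\Lambda$. The variables $\xi_r=v^\top\mathcal L(w_rw_r^\top)v$ are independent, have mean $\Gamma$, and lie in $[0,2dB_\star]$ by (3). Hence $\mathbb E\xi_r^2\le2dB_\star\Gamma$.

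The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and Chernoff's method give, with probability at least $1-\delta$,

$$\Gamma-\frac1{N'}\sum_r\xi_r\le\sqrt{\frac{4dB_\star\Gamma\log(1/\delta)}{N'}}\le\frac\Gamma2+\frac{2dB_\star\log(1/\delta)}{N'}.$$

The average of the $\xi_r$ is at most $\widehat\Gamma$, which proves Proposition 5.4. □

**QAOA.** The propagated vertex generators are $\sigma_1^{(u)}$. The propagated edge generators are $\tau_u\tau_v$, where $\tau_u$ is $\sigma_3^{(u)}$ conjugated by its vertex rotation. Truncation changes nothing, so $a=1$. An edge overlaps $2\Delta-1$ edges, including itself, and two vertices. Thus $d=2\Delta+1$.

Every nonempty product of distinct $\tau_u$ has mean zero, since undoing the circuit turns it into a product of $\sigma_3$ operators on $|+\rangle^{\otimes n}$. By (9), edges $e,e'$ therefore satisfy

$$\Sigma_{ee'}=3^{|e\cap e'|}\Big\langle\prod_{u\in e\triangle e'}\tau_u\Big\rangle=9\delta_{ee'}.$$

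Each neighborhood contains at most two vertex generators, each of shadow variance at most 3. The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks. Hence $\|D_l\Sigma D_l\|\le9+6$, and (3) proves Proposition 5.5. □

## C Lower-Bound Analysis

### C.1 Testing and purification

**Lemma C.1** (Standard testing bound). *Suppose a test identifies each of $Q_0,\dots,Q_M$, where $M\ge1$, from $N$ independent observations with error at most $\delta'\le1/4$. Then*

$$N\max_i\mathrm{KL}(Q_i\|Q_0)\ge\tfrac14\log(M/\delta').$$

*Proof.* Under $Q_0$, some answer $i\ge1$ has probability at most $\delta'/M$. Under $Q_i$, it has probability at least $3/4$. Data processing gives $N\,\mathrm{KL}(Q_i\|Q_0)\ge\frac34\log(M/\delta')-\log2$. The claim follows from $M/\delta'\ge4$. □

For a distribution $q$ on a fixed orthonormal basis, write $\rho_q=\sum_xq_x|x\rangle\langle x|$. Add $n_0$ idle qubits and define

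$$|\psi_{q,\omega}\rangle=2^{-n_0/2}\sum_x\sum_{e\in\{0,1\}^{n_0}}\sqrt{q_x}\,\omega_{x,e}|x,e\rangle,$$

where the phases $\omega_{x,e}$ are independent and uniform on the unit circle. For every choice of phases, observables diagonal in $x$ have the same expectations as in $\rho_q$.

**Lemma C.2** (Random phases). *(i) The state $\mathbb E_\omega(|\psi_{q,\omega}\rangle\langle\psi_{q,\omega}|)^{\otimes N}$ can be prepared from $N$ samples of $q$, without knowing $q$.*

*(ii) The phase-averaged law of $N$ snapshots of $\psi_{q,\omega}$ is within total variation distance $N^3(5/6)^{n_0}$ of the law of $N$ snapshots of $\rho_q\otimes I/2^{n_0}$.*

*Proof.* Group the basis vectors of the $N$-fold tensor power by their multiset of pairs $(x,e)$. Averaging the phases removes cross terms between distinct multisets. The resulting state is obtained by drawing $N$ independent pairs $(x_s,e_s)$ from $q\otimes\text{uniform}$ and preparing the uniform superposition of their distinct orderings. This proves (i).

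For (ii), consider the following event. For every copy $s$ and all $u\ne v$, the strings $e_u$ and $e_v$ differ on a qubit measured in the computational basis in copy $s$. Each triple $(s,u,v)$ fails this condition with probability $(5/6)^{n_0}$.

On this event, no outcome vector overlaps two different orderings. The superposition then has the same outcome law as a uniformly random ordering. Averaged over the samples, a random ordering is exactly $(\rho_q\otimes I/2^{n_0})^{\otimes N}$. A union bound over the triples proves (ii). □

### C.2 Proof of Theorem 6.1

**Circuit.** Use $p/d$ disjoint blocks. Each has a hub qubit, two registers $R_1,R_2$ of $k-2$ qubits, and two sets of $gr$ leaf qubits. For each leaf in set $i\in\{1,2\}$, take as a generator the product of $\sigma_3$ on the hub, on $R_i$, and on that leaf.

These generators are distinct, commute, and have weight $k$. Two overlap exactly when they belong to the same block. We work at $\theta=0$, so $A_j=\widetilde G_j=G_j$.

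**Distributions.** Repeat each entry of the rows of an order-$r$ Hadamard matrix $g$ times. This gives orthogonal vectors $h_1,\dots,h_r\in\{\pm1\}^{gr}$. We write computational-basis bits as signs.

Under $q_0$, the blocks are independent. In each block, the hub and register bits are independent and uniform. Independently draw a uniform $c\in[r]$ and uniform signs $\xi_1,\xi_2$, and assign $\xi_ih_c$ to leaf set $i$. Let $w$ be $\xi_1\xi_2$ times the product of all bits in $R_1\cup R_2$. Both $c$ and $w$ are functions of the bit string, and $w$ is uniform given $c$.

Put $\beta=\varepsilon/g\le1$. For each block $b$ and $c_0\in[r]$, define an alternative distribution by

$$\frac{q_{b,c_0}}{q_0}=1+\beta\,w_b\,\mathbf 1\{c_b=c_0\}.$$

There are $M=p/(2g)$ alternatives.

**Metrics.** Under every hypothesis, the hubs remain independent and uniform. All generator means and all correlations between blocks therefore vanish. Let $C=r^{-1}\sum_ch_ch_c^\top$, so $\|C\|=g$. In each block, using (9) for $\Sigma$,

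$$F^{(k)}=4\begin{pmatrix}C&E\\E&C\end{pmatrix},\qquad\Sigma=\begin{pmatrix}3^{k-1}(C+2I)&3E\\3E&3^{k-1}(C+2I)\end{pmatrix}.$$

Here $E=\beta h_{c_0}h_{c_0}^\top/r$ in the perturbed block and $E=0$ elsewhere. In the perturbed block, $\|E\|=\varepsilon\le g$. It follows that $F^{(k)}=F^{(\Omega)}$, $\|F^{(k)}\|\le8g$, and $\Gamma\le2\cdot3^kg$.

Different perturbations have orthogonal ranges. Any two of the $M+1$ metrics are thus at distance $4\varepsilon$, and an estimate with error at most $\varepsilon$ identifies the hypothesis.

**Information.** One sample satisfies

$$\mathrm{KL}(q_{b,c_0}\|q_0)\le\chi^2(q_{b,c_0}\|q_0)=\frac{\beta^2}r=\frac{2\varepsilon^2}{dg}.\tag{16}$$

A snapshot of a diagonal state reveals the bits measured in the computational basis and returns independent uniform signs elsewhere. Suppose some bit of $R_1\cup R_2$ in block $b$ is not revealed. Flipping that bit preserves $q_0$ and reverses $w_b$, so the observed laws coincide. All $2k-4$ register bits are revealed with probability $9^{-(k-2)}$. The divergence per snapshot is therefore at most $9^{-(k-2)}$ times the bound in (16).

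**Pure inputs.** Choose $n_0$ with $(9^{k-2}N_0)^3(5/6)^{n_0}\le\delta$. Take the family of all states $\psi_{q,\omega}$, with $q$ among the hypotheses. The displayed matrices depend only on diagonal expectations and are unchanged. On these pure states, $F=F^{(k)}$.

Suppose an estimator succeeds on this family with fewer observations than claimed. It then succeeds on average over $\omega$. In case 1, Lemma C.2(i) converts it into a test from samples of $q$. In case 2, Lemma C.2(ii) converts it into a test from snapshots of $\rho_q$. Either test has error at most $2\delta$. Lemma C.1 and the divergence bounds give $N\ge N_0$ and $N\ge9^{k-2}N_0$, respectively, a contradiction.

**Depolarized inputs.** Put $t=1-\eta$, take $\beta=\varepsilon/(t^{2k-2}g)\le1$, and depolarize each $\rho_q$. This flips the bits independently with probability $\eta/2$.

Hub flips have no effect on the distribution. Register flips replace $\beta$ by $t^{2k-4}\beta=\varepsilon/(t^2g)$. Leaf flips multiply every off-diagonal metric entry by $t^2$. They cannot increase either divergence, because they amount to post-processing of samples or snapshots.

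The separation remains $4\varepsilon$, and the norm is at most $8gt^2+4(1-t^2)\le8g$. The divergence bounds grow by a factor $t^{-4}$. Copies of a diagonal state can be prepared from classical samples, so Lemma C.1 proves the final assertion. □

### C.3 Proof of Proposition 6.2

Apply $d$ rotations generated by $\sigma_3$ to one qubit, followed by a fixed gate taking $\sigma_3$ to $A=(\sigma_1+\sigma_3)/\sqrt2$. Every propagated generator equals $A$. For the output states $\rho_u=(I+(1-2u)A)/2$,

$$F^{(k)}=16u(1-u)\mathbf 1\mathbf 1^\top.$$

Compare $u=0$ with $u=\varepsilon/(2d)$. The first metric is zero, and the second has norm in $[4\varepsilon,8\varepsilon]$.

In each of the $\sigma_1$ and $\sigma_3$ bases, the snapshot outcomes have probabilities $(1\pm(1-2u)/\sqrt2)/6$. The $\sigma_2$ outcomes do not depend on $u$. Hence the divergence from the $u=0$ snapshot law is at most

$$\chi^2=\frac{8u^2}3=\frac{2\varepsilon^2}{3d^2}.$$

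Purify in the eigenbasis of $A$, taking enough idle qubits as in Appendix C.2. Lemma C.2(ii) and Lemma C.1 with $M=1$ and $\delta'=2\delta$ give the stated bound. □
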